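\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ab}{\overline{\alpha}}
\newcommand{\pdata}{p_{\mathsf{data}}}
\newcommand{\esc}{\varepsilon_{\mathsf{score}}}
\newcommand{\Ccov}{C_{\mathsf{cover}}}

\title{A Short Proof that Diffusion Models Adapt to\\ Unknown Low-Dimensional Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

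\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the theorem of Li and Yan that the Denoising
Diffusion Probabilistic Model (DDPM), with suitable coefficients, converges in total
variation at the rate $k^{2}/\sqrt{T}$ up to logarithmic factors. Here $k$ is the intrinsic
dimension of the data and $T$ is the number of steps. The proof rests on the nonnegativity
of one Kullback--Leibler divergence, written for a noisy observation and two independent
draws from its posterior. This divergence contains a free parameter. One value of the
parameter bounds the error of a sampling step, another bounds the mean squared denoising
error by the metric entropy, and a telescoping sum finishes the argument. We use no
stochastic calculus, no I-MMSE identity and no concentration inequality. The proof yields
the better rate $\sqrt{k/T}$ known from later work. We also show that a convention implicit
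in the original theorem, that the ambient dimension is at most polynomial in $T$, cannot be
dropped.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Score-based diffusion models produce a sample by denoising a Gaussian vector many times in
succession \citep{sohl2015,ho2020}. The number of steps used in practice is often far below
the dimension of the data. One explanation is that the data have low intrinsic dimension
and that the sampler benefits from this without being told. The purpose of this paper is to
prove that statement with as little machinery as possible.

\subsection{Diffusion models}

A diffusion model involves two Markov chains in $\R^{d}$. The forward chain
$X_{0}\to X_{1}\to\cdots\to X_{T}$ starts from the data distribution and adds Gaussian
noise. The DDPM sampler $Y_{T}\to Y_{T-1}\to\cdots\to Y_{1}$ starts from $\cN(0,I_{d})$ and
imitates the time reversal of the forward chain, using Gaussian transitions built from
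estimated score functions. Let $q_{1}$ and $p_{1}$ be the laws of $X_{1}$ and $Y_{1}$. For
a particular choice of the coefficients in these transitions,
\citet[Theorem~1]{liyan2024a} proved that
\begin{equation}
\TV(q_{1},p_{1})\le C\,\frac{(k+\log d)^{2}\log^{3}T}{\sqrt{T}}+C\,\esc\log T,
\label{eq:LY}
\end{equation}
where $k$ measures the metric entropy of the support of the data and $\esc$ is the root
mean squared error of the scores. Section~\ref{sec:setup} gives the definitions.

\subsection{Existing proofs}

The original proof of \eqref{eq:LY} builds typical sets from a net of the support,
estimates the ratio of two transition densities pointwise on these sets, and treats their
complements separately. \citet{azangulov2024}, \citet{potaptchik2024} and \citet{huang2024}
instead view the sampler as a discretized stochastic differential equation and apply
Girsanov's theorem. The last two papers reach the rate $\sqrt{k/T}$, under a manifold
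assumption and a covering assumption respectively, and \citet{koike2026} recovers this rate
through the F\"ollmer process. Longer arguments give the still faster rate $k/T$ in total
variation \citep{liyan2024b,liang2025}.

The shortest route that we know is information-theoretic, and it is the closest to ours.
\citet{reeves2025} express the Kullback--Leibler (KL) divergence between two discrete-time
chains through mutual information. They then invoke the I-MMSE identity of
\citet{guo2005}, which identifies the derivative of mutual information in the
signal-to-noise ratio with half the minimum mean squared error (MMSE). Since the MMSE curve
is monotone, the error of each step is bounded by an increment of that curve.
\citet{aghapour2026a} and \citet{aghapour2026b} control the same curve by entropies, the
latter through the I-MMSE identity. \citet{wainwright2026} proves, in under three pages, a
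bound by a weighted integral of the derivative of the curve, and relates this integral to
mutual information and metric entropy in further results. Each of these arguments passes
through a continuum of noise levels and uses an identity of differential or stochastic
calculus along it.

\subsection{Our contributions}

We show that the continuum of noise levels is not needed.
\begin{itemize}
\item We prove \eqref{eq:LY}, with $\sqrt{k}$ in place of $(k+\log d)^{2}$, from one
instance of the inequality $\KL\ge0$, namely \eqref{eq:key} below. Evaluated at two values
of a parameter by completing squares, it replaces the mutual information formula for the
error, the I-MMSE identity and the comparison of integrals along the MMSE curve. Beyond
basic facts about Gaussians and conditional expectation, we quote only Tweedie's formula and
textbook properties of the KL divergence: nonnegativity, convexity, data processing, the
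chain rule and Pinsker's inequality.
\item We make the role of the ambient dimension explicit. It enters only through the
initialization error, which is negligible when $d$ is polynomial in $T$. The original proof
assumes this tacitly, and we show that \eqref{eq:LY} is false if $d$ is unrestricted.
\end{itemize}
What is new is the argument, not the rate. The plan of bounding each step by an MMSE
increment and summing by parts appears in \citet{potaptchik2024} and \citet{reeves2025}.
The two conclusions of our Lemma~\ref{lem:main} also follow, with constants better by a
factor of two, from the Gaussian logarithmic Sobolev inequality \citep{gross1975} and the
I-MMSE identity respectively. Our derivation of them, which we have not seen elsewhere,
borrows three classical devices: a second draw from the posterior, as in the Nishimori
identities \citep{nishimori2001}; the Gaussian product formula of the second moment method
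\citep{ingster2003}; and comparison with a uniform mixture over a net \citep{yang1999}.

\section{Problem set-up}\label{sec:setup}

We work in the setting of \citet{liyan2024a}. Throughout, $T\ge2$ and $\|\cdot\|$ is the
Euclidean norm.

\paragraph{Forward process.}
Given $\beta_{1},\dots,\beta_{T}\in(0,1)$, put $\alpha_{t}\coloneqq1-\beta_{t}$ and
$\ab_{t}\coloneqq\alpha_{1}\cdots\alpha_{t}$. Let $X_{0}\sim\pdata$ and
$W_{1},\dots,W_{T}\sim\cN(0,I_{d})$ be independent, and define
\begin{equation}
X_{t}=\sqrt{\alpha_{t}}\,X_{t-1}+\sqrt{\beta_{t}}\,W_{t}\qquad(1\le t\le T).
\label{eq:forward}
\end{equation}
Then $X_{t}-\sqrt{\ab_{t}}X_{0}\sim\cN(0,(1-\ab_{t})I_{d})$ is independent of $X_{0}$. We
write $q_{t}$ for the law of $X_{t}$ and for its density.

\paragraph{Score functions.}
Let $s_{t}$ be a measurable estimate of the score $s_{t}^{\star}\coloneqq\nabla\log q_{t}$,
and set
\[
e_{t}^{2}\coloneqq\E\|s_{t}(X_{t})-s_{t}^{\star}(X_{t})\|^{2},\qquad
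\esc^{2}\coloneqq\frac{1}{T}\sum_{t=1}^{T}e_{t}^{2}.
\]
We may assume $\esc<\infty$. It is convenient to pass from scores to denoisers. With
$D_{t}^{\star}(x)\coloneqq\E[X_{0}\mid X_{t}=x]$, write
\begin{equation}
s_{t}^{\star}(x)=\frac{\sqrt{\ab_{t}}\,D_{t}^{\star}(x)-x}{1-\ab_{t}},\qquad
s_{t}(x)=\frac{\sqrt{\ab_{t}}\,D_{t}(x)-x}{1-\ab_{t}}.
\label{eq:tweedie}
\end{equation}
The first identity is Tweedie's formula \citep{efron2011}, and the second defines $D_{t}$.

\paragraph{The DDPM sampler.}
Let $Y_{T},Z_{T},\dots,Z_{2}\sim\cN(0,I_{d})$ be independent. For $t=T,\dots,2$, the
sampler computes
\begin{equation}
Y_{t-1}=\frac{Y_{t}+\eta_{t}^{\star}s_{t}(Y_{t})+\sigma_{t}^{\star}Z_{t}}{\sqrt{\alpha_{t}}},
\qquad\text{where}\quad\eta_{t}^{\star}=\beta_{t},\quad
\sigma_{t}^{\star2}=\frac{\beta_{t}(\alpha_{t}-\ab_{t})}{1-\ab_{t}}.
\label{eq:DDPM}
\end{equation}
The law of $Y_{t}$ is denoted by $p_{t}$.

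\paragraph{Target data distribution.}
Let $\cX$ be the support of $\pdata$, and let $N_{\varepsilon}(\cX)$ be the least number of
closed balls of radius $\varepsilon$, centered in $\cX$, that cover $\cX$. For positive
constants $c_{\varepsilon},\Ccov,c_{R}$ we assume the following.
\begin{itemize}
\item (\textbf{Low-dimensionality}) At the scale $\varepsilon=T^{-c_{\varepsilon}}$ one has
$\log N_{\varepsilon}(\cX)\le\Ccov\,k\log T$, where $k\ge1$.\footnote{The condition $k\ge1$
is a normalization. For $d\ge2$, replacing $k$ by $\max\{k,1\}$ changes \eqref{eq:LY} by at
most a constant factor. For $d=1$ some lower bound on $k$ has to be understood, since a
point mass admits every $k>0$ and yet has $p_{1}\ne q_{1}$ (see
Appendix~\ref{app:dimension}).}
\item (\textbf{Bounded support}) Every $x\in\cX$ satisfies $\|x\|\le R\coloneqq T^{c_{R}}$.
\end{itemize}

\paragraph{Learning rate schedule.}
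The schedule, which goes back to \citet{li2023}, is
\begin{equation}
\beta_{1}=T^{-c_{0}},\qquad
\beta_{t+1}=h\min\{\beta_{1}(1+h)^{t},1\}\quad(1\le t<T),\qquad
h\coloneqq\frac{c_{1}\log T}{T}.
\label{eq:schedule}
\end{equation}
Li and Yan take $c_{0},c_{1},c_{\varepsilon}$ to be sufficiently large constants. For us it
is enough that
\begin{equation}
c_{0}>0,\qquad c_{1}\ge\max\{4c_{0},\,6c_{R}+3\},\qquad c_{\varepsilon}\ge c_{0}/2.
\label{eq:constants}
\end{equation}

\section{Main results}

\subsection{Convergence analysis}

The following theorem is proved in Section~\ref{sec:analysis}.

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:setup}, there is a constant $C$, depending only on
$c_{1}$ and $\Ccov$, such that in every dimension $d$ the sampler \eqref{eq:DDPM} satisfies
\begin{equation}
\TV(q_{1},p_{1})\le C\sqrt{\frac{k\log^{3}T}{T}}+C\,\esc\sqrt{\log T}
+\sqrt{d}\;T^{-c_{1}/3}.
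\label{eq:main}
\end{equation}
\end{theorem}

The three terms account for discretization, score estimation and initialization. Up to
constants, the first two are at most the corresponding terms of \eqref{eq:LY}. If
$d\le T^{c_{d}}$ for any constant $c_{d}$, then the third is at most $T^{-1/2}$ once $c_{1}$
is sufficiently large, namely $c_{1}\ge3(c_{d}+1)/2$. This gives \eqref{eq:LY}. The proof
also provides a KL bound with explicit constants for an arbitrary schedule; see
\eqref{eq:general}.

\subsection{Necessity of a bound on the ambient dimension}

The relation $d\le\mathsf{poly}(T)$ is not displayed in the statement of
\citet[Theorem~1]{liyan2024a}, but it is part of what ``sufficiently large constants''
means there. It is used in their condition (A.3) on $\varepsilon$ and in their Lemma~10 on
the initialization error. The next result, proved in Appendix~\ref{app:dimension}, shows
that no proof can do without it.

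\begin{theorem}\label{thm:dimension}
Fix any $c_{0},c_{1}>0$. Let $\pdata$ be the point mass at the origin of $\R^{d}$, where
$d=\lceil T^{2c_{0}+8c_{1}+1}\rceil$, and let $s_{t}=s_{t}^{\star}$ for all $t$. Then
$\TV(q_{1},p_{1})\to1$ as $T\to\infty$.
\end{theorem}

In this example $k=1$ and $\esc=0$, so the right-hand side of \eqref{eq:LY} tends to zero.
Hence \eqref{eq:LY} has to be read with schedule constants that are large relative to
$\log d/\log T$. Under this reading, Theorem~\ref{thm:main} contains it in full.

\section{Analysis for the DDPM sampler (Proof of Theorem~\ref{thm:main})}\label{sec:analysis}

Both $(X_{T},\dots,X_{1})$ and $(Y_{T},\dots,Y_{1})$ are Markov chains. Data processing and
the chain rule therefore give the usual decomposition
\begin{equation}
\KL(q_{1}\,\|\,p_{1})\le\KL(q_{T}\,\|\,p_{T})+\sum_{t=2}^{T}\cE_{t},\qquad
\cE_{t}\coloneqq\E_{x\sim q_{t}}\,\KL\big(p_{X_{t-1}|X_{t}=x}\,\|\,p_{Y_{t-1}|Y_{t}=x}\big).
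\label{eq:chain}
\end{equation}
We will bound $\cE_{t}$ in terms of the denoising error, the signal-to-noise ratio and the
relative change of that ratio in one step:
\[
m_{t}\coloneqq\E\|X_{0}-D_{t}^{\star}(X_{t})\|^{2},\qquad
\gamma_{t}\coloneqq\frac{\ab_{t}}{1-\ab_{t}},\qquad
\rho_{t}\coloneqq\frac{\gamma_{t-1}}{\gamma_{t}}-1=\frac{\beta_{t}}{\alpha_{t}-\ab_{t}}.
\]
Put $\rho\coloneqq\max_{2\le t\le T}\rho_{t}$. The argument has four steps, and only the
last uses the schedule \eqref{eq:schedule}.
\begin{enumerate}
\item Prove two bounds for a signal observed in Gaussian noise.
\item Use the first to bound $\cE_{t}$ through the increment $m_{t}-m_{t-1}$.
\item Use the second to sum these increments.
\item Insert the values of the parameters.
\end{enumerate}

\subsection{Step 1: drawing twice from the posterior}

\begin{lemma}\label{lem:main}
Let $U$ be a bounded random vector in $\R^{d}$ and let $Z\sim\cN(0,I_{d})$ be independent
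of $U$. Put $V\coloneqq U+Z$ and $\widehat{U}\coloneqq\E[U\mid V]$.
\begin{enumerate}
\item[(a)] One has $\KL\big(p_{V}\,\|\,\cN(0,I_{d})\big)\le\E\|\widehat{U}\|^{2}$.
\item[(b)] If $N$ closed balls of radius $r$ cover the support of $U$, then
$\E\|U-\widehat{U}\|^{2}\le4\log N+2r^{2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu$ be the law of $U$, let $\phi$ be the density of $Z$, and let $f$ be the density
of $V$. Since $U$ is bounded, every logarithm below is $O(1+\|V\|^{2})$ in absolute value,
and so is integrable.

Given $V$, draw $U'$ from the conditional law of $U$, independently of $U$. By Bayes' rule,
$(U,U',V)$ has density $\phi(v-u)\phi(v-u')/f(v)$ with respect to
$\mu(\mathrm{d}u)\,\mu(\mathrm{d}u')\,\mathrm{d}v$. For each $\lambda\in\R$, the function
$\phi(v-\lambda(u+u'))$ is another probability density with respect to this measure. The
KL divergence between the two is nonnegative, that is,
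\begin{equation}
\boxed{\;\E\log f(V)\le\E\log\frac{\phi(V-U)\,\phi(V-U')}{\phi\big(V-\lambda(U+U')\big)}\;}
\label{eq:key}
\end{equation}

(a) Take $\lambda=1$. The fraction equals $\phi(V)\exp(U^{\top}U')$, so
$\E\log(f(V)/\phi(V))\le\E[U^{\top}U']$. Conditioning on $V$ shows that
$\E[U^{\top}U']=\E\|\widehat{U}\|^{2}$.

(b) Take $\lambda=1/2$. The fraction equals
$\sqrt{\phi(V-U)\phi(V-U')}\,\exp(-\|U-U'\|^{2}/8)$. Both $V-U$ and $V-U'$ have the law of
$Z$, and $\E\|U-U'\|^{2}=2\,\E\|U-\widehat{U}\|^{2}$. Hence
\begin{equation}
\E\log f(V)\le\E\log\phi(Z)-\tfrac{1}{4}\,\E\|U-\widehat{U}\|^{2}.
\label{eq:upper}
\end{equation}
Let $u_{1},\dots,u_{N}$ be the centers of the balls, let $u_{J}$ be the first center within
distance $r$ of $U$, and let $g\coloneqq N^{-1}\sum_{j}\phi(\cdot-u_{j})$. Since
$\KL(f\,\|\,g)\ge0$ and $U-u_{J}$ is independent of $Z$,
\begin{equation}
\E\log f(V)\ge\E\log g(V)\ge\E\log\frac{\phi(Z+U-u_{J})}{N}
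\ge\E\log\phi(Z)-\frac{r^{2}}{2}-\log N.
\label{eq:lower}
\end{equation}
Comparing \eqref{eq:upper} with \eqref{eq:lower} proves (b).
\end{proof}

\subsection{Step 2: bounding the error of one denoising step}

The coefficients $\eta_{t}^{\star},\sigma_{t}^{\star}$ enter only through the next lemma.
It restates the familiar formula for the Gaussian law of $X_{t-1}$ given $(X_{0},X_{t})$
\citep{ho2020}.

\begin{lemma}\label{lem:bridge}
For $2\le t\le T$ there is $G_{t}\sim\cN(0,I_{d})$, independent of $(X_{0},X_{t})$, such
that
\begin{equation}
\frac{\sqrt{\alpha_{t}}\,X_{t-1}-X_{t}-\eta_{t}^{\star}s_{t}(X_{t})}{\sigma_{t}^{\star}}
=\sqrt{\rho_{t}\gamma_{t}}\,\big(X_{0}-D_{t}(X_{t})\big)+G_{t}.
\label{eq:bridge}
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:bridge}.
\end{proof}

Fix $x$ and consider the invertible affine map
$y\mapsto(\sqrt{\alpha_{t}}\,y-x-\eta_{t}^{\star}s_{t}(x))/\sigma_{t}^{\star}$, which
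preserves KL divergences. Given $Y_{t}=x$, it sends $Y_{t-1}$ to $Z_{t}\sim\cN(0,I_{d})$.
Given $X_{t}=x$, it sends $X_{t-1}$ to $U+G_{t}$, where
$U=\sqrt{\rho_{t}\gamma_{t}}\,(X_{0}-D_{t}(x))$ is bounded. Apply Lemma~\ref{lem:main}(a)
conditionally on $X_{t}=x$, and average over $x$. The Markov property gives
$\E[X_{0}\mid X_{t-1},X_{t}]=D_{t-1}^{\star}(X_{t-1})$, so we obtain
\[
\cE_{t}\le\rho\,\gamma_{t}\,\E\|D_{t-1}^{\star}(X_{t-1})-D_{t}(X_{t})\|^{2}.
\]
Now expand $\E\|X_{0}-D_{t}(X_{t})\|^{2}$ by the Pythagorean theorem in two ways,
conditioning first on $(X_{t-1},X_{t})$ and then on $X_{t}$ alone:
\[
m_{t-1}+\E\|D_{t-1}^{\star}(X_{t-1})-D_{t}(X_{t})\|^{2}
=m_{t}+\E\|D_{t}^{\star}(X_{t})-D_{t}(X_{t})\|^{2}.
\]
By \eqref{eq:tweedie}, the last expectation equals
$(1-\ab_{t})e_{t}^{2}/\gamma_{t}\le e_{t}^{2}/\gamma_{t}$. Therefore
\begin{equation}
\cE_{t}\le\rho\,\gamma_{t}(m_{t}-m_{t-1})+\rho\,e_{t}^{2}.
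\label{eq:onestep}
\end{equation}

\subsection{Step 3: summing over the steps}

The vector $X_{t}/\sqrt{1-\ab_{t}}$ is the sum of $\sqrt{\gamma_{t}}X_{0}$ and an
independent standard Gaussian, and $\gamma_{t}\le\gamma_{1}\le1/\beta_{1}$. So
Lemma~\ref{lem:main}(b), with $r=\sqrt{\gamma_{t}}\,\varepsilon$, shows that
\[
\gamma_{t}m_{t}\le K\coloneqq4\log N_{\varepsilon}(\cX)+2\varepsilon^{2}/\beta_{1}
\qquad(1\le t\le T).
\]
Since $\gamma_{t-1}-\gamma_{t}=\rho_{t}\gamma_{t}\le\rho\gamma_{t-1}$, telescoping gives
\begin{equation}
\sum_{t=2}^{T}\gamma_{t}(m_{t}-m_{t-1})
=\gamma_{T}m_{T}-\gamma_{1}m_{1}+\sum_{t=2}^{T}(\gamma_{t-1}-\gamma_{t})\,m_{t-1}
\le(1+\rho T)K.
\label{eq:sum}
\end{equation}

\subsection{Step 4: putting everything together}

By \eqref{eq:chain}, \eqref{eq:onestep} and \eqref{eq:sum}, for every schedule and every
$\varepsilon>0$,
\begin{equation}
\KL(q_{1}\,\|\,p_{1})\le
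\rho(1+\rho T)\Big(4\log N_{\varepsilon}(\cX)+\frac{2\varepsilon^{2}}{\beta_{1}}\Big)
+\rho T\esc^{2}+\KL(q_{T}\,\|\,p_{T}).
\label{eq:general}
\end{equation}
Now take the schedule \eqref{eq:schedule}. We may assume $h\le1/2$, because otherwise
$(\log T)/T>1/(2c_{1})$ and the first term of \eqref{eq:main} exceeds $1$ for a suitable
$C$. Lemmas~\ref{lem:schedule} and~\ref{lem:init} in Appendix~\ref{app:technical} then give
\[
\rho\le\frac{6c_{1}\log T}{T},\qquad\KL(q_{T}\,\|\,p_{T})\le\frac{1}{T}+d\,T^{-2c_{1}/3}.
\]
Moreover $K\le4\Ccov k\log T+2$, since $c_{\varepsilon}\ge c_{0}/2$. Pinsker's inequality
and \eqref{eq:general} yield
\[
2\,\TV^{2}(q_{1},p_{1})\le\KL(q_{1}\,\|\,p_{1})
\le C'\,\frac{k\log^{3}T}{T}+6c_{1}\esc^{2}\log T+d\,T^{-2c_{1}/3},
\]
where $C'$ depends only on $c_{1}$ and $\Ccov$. Taking square roots proves
Theorem~\ref{thm:main}.\qed

\begin{remark}
Although the theorem does not need it, the factor $1+\rho T$ can be deleted from
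\eqref{eq:sum} and \eqref{eq:general}. The mutual information of $U$ and $V$ is
$I(U;V)=\E\log\phi(Z)-\E\log f(V)$, so \eqref{eq:upper} says that
$\E\|U-\widehat{U}\|^{2}\le4I(U;V)$. Applied to the signals of Steps~2 and~3, this gives
\[
(\gamma_{t-1}-\gamma_{t})\,m_{t-1}\le4I(X_{0};X_{t-1}\mid X_{t}),\qquad
\gamma_{T}m_{T}\le4I(X_{0};X_{T}).
\]
By the Markov property the right-hand sides add up to $4I(X_{0};X_{1})$, which is at most
$K$ by \eqref{eq:lower}. The discretization error is thus at most $4\rho\,I(X_{0};X_{1})$.
Up to the constant, this is the mutual information bound obtained from the I-MMSE identity
\citep{reeves2025,wainwright2026}.
\end{remark}

\section{Discussion}

The proof shows why the ambient dimension drops out. With the coefficients
\eqref{eq:DDPM}, the sampler and the reversed forward chain carry exactly the same Gaussian
noise, and differ only by a shift proportional to $X_{0}-D_{t}(X_{t})$. By
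Lemma~\ref{lem:main}(a), a step is charged only for the part of this shift that the step
reveals. By Lemma~\ref{lem:main}(b), the amount left to reveal at any noise level is
controlled by the metric entropy.

Our argument compares whole trajectories through \eqref{eq:chain}, and it does not recover
the total variation rate $k/T$ of \citet{liyan2024b} and \citet{liang2025}. It would be
interesting to know whether that rate has an equally short proof. The same question can be
asked for deterministic samplers, for which \eqref{eq:chain} gives no information.

\appendix

\section{Proof of Lemma~\ref{lem:bridge}}\label{app:bridge}

Put $\xi\coloneqq X_{t}-\sqrt{\ab_{t}}X_{0}$. The pair $(\xi,W_{t})$ is centered, jointly
Gaussian and independent of $X_{0}$, with $\mathsf{Cov}(\xi)=(1-\ab_{t})I_{d}$ and
$\mathsf{Cov}(\xi,W_{t})=\sqrt{\beta_{t}}\,I_{d}$. Define $G_{t}$ by
\[
\sigma_{t}^{\star}G_{t}\coloneqq\frac{\beta_{t}}{1-\ab_{t}}\,\xi-\sqrt{\beta_{t}}\,W_{t}.
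\]
The right-hand side is uncorrelated with $\xi$, and its covariance is
$(\beta_{t}-\beta_{t}^{2}/(1-\ab_{t}))I_{d}=\sigma_{t}^{\star2}I_{d}$. Thus $G_{t}$ is
standard Gaussian and independent of $(X_{0},\xi)$, hence of $(X_{0},X_{t})$. By
\eqref{eq:forward},
\begin{equation}
\sqrt{\alpha_{t}}\,X_{t-1}-X_{t}=-\sqrt{\beta_{t}}\,W_{t}
=\beta_{t}\,\frac{\sqrt{\ab_{t}}X_{0}-X_{t}}{1-\ab_{t}}+\sigma_{t}^{\star}G_{t}.
\label{eq:reverse}
\end{equation}
Subtract $\beta_{t}s_{t}(X_{t})$, use \eqref{eq:tweedie}, and divide by
$\sigma_{t}^{\star}$. This gives \eqref{eq:bridge}, because
$\beta_{t}^{2}\ab_{t}/\big(\sigma_{t}^{\star2}(1-\ab_{t})^{2}\big)=\rho_{t}\gamma_{t}$.\qed

\section{Proof of Theorem~\ref{thm:dimension}}\label{app:dimension}

Here $q_{t}=\cN(0,(1-\ab_{t})I_{d})$ and $s_{t}^{\star}(x)=-x/(1-\ab_{t})$. By
\eqref{eq:DDPM} and \eqref{eq:reverse}, both chains pass from time $t$ to time $t-1$ by
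multiplying by
$a_{t}\coloneqq(\alpha_{t}-\ab_{t})/\big(\sqrt{\alpha_{t}}\,(1-\ab_{t})\big)$ and adding
independent Gaussian noise of the same covariance. The difference of their variances is
therefore multiplied by $a_{t}^{2}$. It follows that
$p_{t}=\cN(0,(1+\theta_{t})(1-\ab_{t})I_{d})$, where
\[
\theta_{T}=\gamma_{T},\qquad
\theta_{t-1}=a_{t}^{2}\,\frac{1-\ab_{t}}{1-\ab_{t-1}}\,\theta_{t}
=\frac{\gamma_{t}}{\gamma_{t-1}}\,\theta_{t},
\qquad\text{and so}\qquad\theta_{1}=\frac{\gamma_{T}^{2}}{\gamma_{1}}.
\]
For large $T$ we have $\beta_{1},h\le1/2$, whence
$\gamma_{T}\ge\ab_{T}\ge\frac{1}{2}(1-h)^{T}\ge\frac{1}{2}T^{-2c_{1}}$. Since also
$\gamma_{1}\le T^{c_{0}}$, we get $\theta_{1}\ge\frac{1}{4}T^{-c_{0}-4c_{1}}$.

The statistic $S(x)\coloneqq\|x\|^{2}/(d\beta_{1})$ has mean $1$ and variance $2/d$ under
$q_{1}$. Under $p_{1}$ it has mean $1+\theta_{1}$ and variance $2(1+\theta_{1})^{2}/d$.
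Applying Chebyshev's inequality to the event $\{S>1+\theta_{1}/2\}$ under both laws gives
\[
\TV(q_{1},p_{1})\ge1-\frac{16}{d}\Big(1+\frac{1}{\theta_{1}}\Big)^{2}\ge1-O(1/T),
\]
by the choice of $d$.\qed

\section{Technical lemmas}\label{app:technical}

Estimates of the following kind appear in \citet{li2023}. We prove them to keep the paper
self-contained. Both lemmas assume \eqref{eq:schedule}, \eqref{eq:constants} and $h\le1/2$.

\begin{lemma}\label{lem:schedule}
One has $\rho\le6h$ and $\ab_{T}\le T^{-c_{1}/3}$.
\end{lemma}

\begin{proof}
Put $b_{t}\coloneqq\min\{\beta_{1}(1+h)^{t},1\}$ and
$B_{t}\coloneqq\beta_{1}+\dots+\beta_{t}$. From $b_{1}\le2\beta_{1}$ and
$b_{t+1}\le(1+h)b_{t}=b_{t}+\beta_{t+1}$ we get $b_{t}\le2B_{t}$. Hence
$\ab_{t}\le e^{-B_{t}}\le1/(1+b_{t}/2)$, and so $1-\ab_{t}\ge b_{t}/3$. As
$\alpha_{t+1}\ge1/2$,
\[
\rho_{t+1}=\frac{h\,b_{t}}{\alpha_{t+1}(1-\ab_{t})}\le6h\qquad(1\le t<T).
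\]
For $t\ge T/2$ we have $(1+h)^{t}\ge e^{hT/4}=T^{c_{1}/4}\ge1/\beta_{1}$, so $b_{t}=1$.
Thus at least $\lfloor T/2\rfloor\ge T/3$ of the $\beta_{t}$ equal $h$, and
$\ab_{T}\le e^{-hT/3}=T^{-c_{1}/3}$.
\end{proof}

\begin{lemma}\label{lem:init}
One has $\KL(q_{T}\,\|\,p_{T})\le1/T+d\,T^{-2c_{1}/3}$.
\end{lemma}

\begin{proof}
Write $a\coloneqq\ab_{T}$, so that $a\le T^{-c_{1}/3}\le1/(TR^{2})\le1/2$. The law $q_{T}$
is a mixture of the Gaussians $\cN(\sqrt{a}\,x,(1-a)I_{d})$ with $\|x\|\le R$. By convexity
of the KL divergence and the inequality $-\log(1-a)\le a/(1-a)$,
\[
\KL(q_{T}\,\|\,p_{T})\le\frac{aR^{2}}{2}+\frac{d}{2}\big(-a-\log(1-a)\big)
\le\frac{aR^{2}}{2}+\frac{d\,a^{2}}{2(1-a)}\le\frac{1}{T}+d\,T^{-2c_{1}/3}.\qedhere
\]
\end{proof}

\end{document}
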